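# Minimal values of strictly convex vector valued functions on Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study which sets can be the upper image $f(E)+C$ of a strictly $C$-convex function, Lipschitz on bounded sets, over a bounded closed convex subset of a Banach space. The value space is finite dimensional, and the cone $C$ is closed, convex, pointed and solid. For a reflexive domain the upper image is closed, convex and generated by a bounded set, and its proper exposed faces have least elements. If $C$ is polyhedral, we prove that these conditions are sufficient in every reflexive space containing an unconditional basic sequence. For every other cone we construct a set which satisfies them and arises in no reflexive space. For every infinite dimensional reflexive domain and every cone of dimension at least three, minimal values may converge to a point which is not a value. Hence two stability theorems of Oppezzi and Rossi fail even for constant sequences. For separable nonreflexive domains we characterize the upper images for every cone.

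**Keywords** Vector optimization · Strict convexity · Stability of minima · Polyhedral cones

**Mathematics Subject Classification (2020)** 90C29 · 49K40 · 46B10

## 1 Introduction

In [13] Oppezzi and Rossi extended Mosco convergence to vector valued functions, in order to carry the stability results of [10, 12] over to infinite dimensional spaces. Their Theorem 3.21 states that limits of weakly minimal values are weakly minimal values. Their Theorem 3.22 states that the sets of minimal values converge in the sense of Kuratowski when the limit function is strictly convex. For a constant sequence the latter says that a strictly convex problem has a closed set of minimal values.

Here we ask what strict convexity really imposes on the minimal values, and so what any stability theorem based on it has to allow for. We consider bounded feasible sets and a finite dimensional value space. Every nontrivial positive scalarization has at most one minimizer, so every proper exposed face of $f(E)+C$ has a least element. Convex sets with this property which are generated by a bounded set will be called *admissible*.

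For reflexive domains the upper image is also closed, and whether there are further restrictions depends on the cone. Our main result, Theorem 3.10, shows that every closed admissible set arises in some reflexive space if and only if $C$ is polyhedral. In that case any reflexive space with an unconditional basic sequence, such as $\ell^2$, produces all of them. For the other cones the obstruction is a rigidity property of sublinear maps along weakly null sequences (Lemma 3.8).

The same constructions settle the validity of Theorem 3.22 of [13] for constant sequences in our setting. On a reflexive domain it holds for all problems exactly when the domain is finite dimensional or the value space has dimension at most two (Theorem 3.11). In the remaining cases Theorem 3.21 fails too. Its proof shows that the limit is a weak minorant of $f(E)$, but the limit need not belong to $f(E)$. With three criteria on $\ell^2$, the unattained limits can have positive area.

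For separable nonreflexive domains, which the statements of [13] also allow, the cone plays no role. The upper images are exactly the admissible sets whose minimal points form a Borel set (Theorem 3.12).

It has been known since [2] that the minimal set of a compact convex subset of $\mathbb R^3$ need not be closed. Strict convexity excludes this for finite dimensional domains; see [10], and [7] for the finer structure of smooth strongly convex problems. The counterexamples in [4] and [11, Example 3.4] rely on an infinite dimensional value space. An inverse problem like ours was solved in [3] for concave utilities of finitely many variables, without strictness. In the nonreflexive case the closest results we know concern renormings. Kurka [9] obtains strictly convex norms whose sets of norm attaining functionals have arbitrarily high Borel class, and Rmoutil [14, Lemma 5.5] prescribes certain finite dimensional quotients of the unit ball.

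## 2 Preliminaries and definitions

Throughout, $X$ is a real Banach space and $Y\ne\{0\}$ is a finite dimensional normed space. The cone $C\subset Y$ is closed, convex and pointed, and we fix $e\in \operatorname{int}C$. We write $y\le y'$ iff $y'-y\in C$, and $\min A$ denotes the set of minimal points of $A\subset Y$. We put
$$B=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\},\qquad \kappa(\lambda)=\min\{\lambda(c):c\in C,\ \|c\|=1\}.$$
The set $B$ is compact and convex, and $B_+=\{\lambda\in B:\kappa(\lambda)>0\}$ is dense in it. An *extreme direction* is a unit vector on an extreme ray of $C$.

**Definition 2.1** A map $f$ from a convex set to $Y$ is *$C$-convex* if
$$tf(x)+(1-t)f(x')-f(tx+(1-t)x')\in C\qquad\forall\,x\ne x',\ 0<t<1.$$
It is *strictly $C$-convex* if this vector always lies in $\operatorname{int}C$.

A *strictly convex problem* in $X$ is a pair $(E,f)$, where $E\subset X$ is nonempty, bounded, closed and convex, and $f:X\to Y$ is strictly $C$-convex and Lipschitz on bounded sets. A set $A$ is *realizable in $X$* if $A=f(E)+C$ for such a pair. In that case $\min A=\min f(E)$.

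**Definition 2.2** Let $A=D+C$ be convex, with $D$ nonempty and bounded. For $\lambda\in B$ and $y\in Y$ let
$$h(\lambda)=\inf_A\lambda,\qquad A_\lambda=\{y\in A:\lambda(y)=h(\lambda)\},\qquad d(y)=\min_{\lambda\in B}\,(\lambda(y)-h(\lambda)).$$
We say that $A$ is *admissible* if every nonempty $A_\lambda$ has a least element. This element is denoted by $\pi(\lambda)$.

The functions $h$ and $d$ are concave and Lipschitz, and $d(y-te)=d(y)-t$. By separation, $\operatorname{cl}A=\{d\ge0\}$ and $\operatorname{int}A=\{d>0\}$.

**Remark 2.3** Let $(E,f)$ be a strictly convex problem and take $E_n=E$, $f_n=f$. The recession hypotheses of [13] hold because $E$ is bounded. Moreover $f$ is locally upper bounded and $C$ has a compact base.

The $M_C$-convergence of [13, Definition 2.9] reduces to the following condition: if $x_n\rightharpoonup x$ in $E$ and $\varepsilon\in\operatorname{int}C$, then $f(x_n)\ge f(x)-\varepsilon$ eventually. This holds, since $(f(x_n))$ is bounded and its cluster points are $\ge f(x)$, by weak lower semicontinuity of each $\lambda\circ f$.

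Thus [13, Theorem 3.21] asserts in particular that $\operatorname{cl}\min f(E)\subset f(E)$. Under the domination property $f(E)\subset\min f(E)+C$, [13, Theorem 3.22] asserts that $\min f(E)$ is closed.

Besides finite dimensional convexity [15], we use the following classical facts. We abbreviate lower semicontinuous to lsc.

- **(F1)** Separable spaces and reflexive spaces have equivalent strictly convex norms. A continuous convex function on a reflexive space has a point of Fréchet differentiability [5].
- **(F2)** Every infinite dimensional Banach space contains a basic sequence. Every nonreflexive one contains a bounded basic sequence on which some continuous linear functional is identically $1$ (Singer and Pełczyński; see [1, Section 1.5]).
- **(F3)** A subset of $Y$ is Borel iff it is an injective continuous image of a Polish space. That space can be taken to be a closed subset of $\mathbb N^{\mathbb N}$ [8, Theorems 13.7 and 15.1].
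- **(F4)** On a compact metric space, a bounded lsc function is an increasing limit of continuous functions. A continuous function can be inserted between it and any real upper semicontinuous minorant. The quotient of a compact metric space by a closed equivalence relation is compact and metrizable [6].

## 3 Realizable upper images and closedness of the minimal values

We start with the necessary conditions.

**Lemma 3.1** *Let $A$ be admissible. Then $\min A$ is bounded and consists of the points $\pi(\lambda)$. Each nonempty $A_\lambda$ contains exactly one minimal point, and $A=\operatorname{int}A\cup(\min A+C)$. If $A$ is closed, then every $A_\lambda$ is nonempty and $A=\min A+C$.*

*Proof* A point of $A$ below $\pi(\lambda)$ lies in $A_\lambda$, so $\pi(\lambda)$ is minimal. Every point of $A\setminus\operatorname{int}A$, in particular every minimal point, lies in some $A_\lambda$ and is then above $\pi(\lambda)$. Also $\min A\subset D$.

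If $A$ is closed, each $\lambda$ attains its infimum on $\operatorname{cl}D\subset A$. Minimizing a functional of $B_+$ on the compact set $A\cap(y-C)$ gives a minimal point below any $y\in A$. □

**Lemma 3.2** *Let $\Delta$ be a nonempty convex set and $\Phi:\Delta\to Y$ a bounded strictly $C$-convex map. Then $A=\Phi(\Delta)+C$ is admissible, $\Phi(\Delta)\cap\operatorname{bd}A=\min A$, and each minimal value is attained only once. If $\Delta$ is compact in a topology for which every $\lambda\circ\Phi$, $\lambda\in B$, is lsc, then $A$ is closed.*

*Proof* Clearly $A$ is convex. If $A_\lambda\neq\emptyset$, the strictly convex function $\lambda\circ\Phi$ has a unique minimizer $t(\lambda)$. If $y\in A_\lambda$ and $\Phi(t)\le y$, then $t=t(\lambda)$. So $\Phi(t(\lambda))$ is the least element of $A_\lambda$ and the only value of $\Phi$ in it. This proves the first assertions.

For the last one let $y\in\operatorname{cl}A$. The sets $\{t:\Phi(t)\le y+se\}$, $s>0$, are nonempty, closed and nested. A common point $t$ satisfies $\Phi(t)\le y$. □

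**Proposition 3.3** *A set $A$ realizable in $X$ is admissible. If $X$ is reflexive, $A$ is closed. If $X$ is finite dimensional, $\min A$ is compact. If $X$ is separable, $\min A$ is Borel.*

*Proof* Apply Lemma 3.2 to $f|_E$, with the weak topology in the reflexive case. The map $f$ is a continuous bijection of the closed bounded set $E\cap f^{-1}(\operatorname{bd}A)$ onto $\min A$. Compactness and (F3) give the last two assertions. □

The next lemma supplies strict convexity in all our constructions.

**Lemma 3.4** *Let $A$ be admissible, $X$ separable or reflexive, and $E\subset X$ bounded, closed and convex. Let $g:X\to Y$ be Lipschitz and $C$-convex, with $g(E)+C=A$. Suppose that a concave Lipschitz function $\delta$ on $E$ satisfies $0\le\delta\le d\circ g$ and is positive at the midpoint of any two distinct points of $E$. Then $A$ is realizable in $X$.*

*Proof* By (F1) we may assume that the norm is strictly convex. Put $V(x)=R-\|x\|^2$, with $R$ so large that $V\ge1$ on $E$. The function
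$$H(s,t)=\frac{st}{s+t}\qquad(s\ge0,\ t>0)$$
is concave, Lipschitz and nondecreasing in each variable, and $H(0,t)=0$. For $s>0$ it is strictly increasing in $t$ and satisfies $0<H(s,t)<s$. Hence $\eta=H(\delta,V)$ is Lipschitz on $E$, and it is strictly concave by the hypothesis on midpoints.

Extend $-\eta$ to a convex Lipschitz function $\gamma_1$ on $X$, by infimal convolution with a multiple of the norm. Let
$$\gamma_2(x)=\sum_{k\ge1}2^{-k}\max\{0,\ \operatorname{dist}(x,E)-V(x)/k\}.$$
This function is convex, is Lipschitz on bounded sets and vanishes on $E$. Near any point outside $E$ one of its terms is strictly convex. So $\gamma_1+\gamma_2$ is affine on no segment, and $f=g+(\gamma_1+\gamma_2)e$ is strictly $C$-convex.

On $E$ we have $f=g-\eta e\le g$, whence $f(E)+C\supset A$. If $\delta(x)=0$, then $f(x)=g(x)\in A$. Otherwise $d(f(x))\ge\delta(x)-\eta(x)>0$, and again $f(x)\in A$. □

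We now represent a lsc function by a convex function on a reflexive space, with control on its affine minorants.

**Lemma 3.5** *Let $M$ be a compact metric space and $Z$ an infinite dimensional reflexive space. Let $u:M\to\mathbb R$ be bounded and lsc. Let $a:B\to[0,\infty)$ and $b:B\times M\to\mathbb R$ be continuous, with $b(\lambda,p)\le a(\lambda)u(p)$. Assume that $b(\lambda,\cdot)$ has at most one zero whenever $a(\lambda)=0$.*

*Then there are a weakly continuous map $z:M\to Z$, a convex Lipschitz function $F$ on $Z$ and continuous affine functions $K_\lambda\le F$ such that*
$$F(z(p))=u(p),\qquad a(\lambda)K_\lambda(z(p))\ge b(\lambda,p)\qquad\forall\,\lambda\in B,\ p\in M.$$

*Proof* Adding a constant to $u$ and the same multiple of $a$ to $b$, we may assume $1\le u\le R$. Take continuous functions $s_n\uparrow u$.

Our $F$ will be a supremum of affine functions with uniformly bounded slopes. By the Hahn–Banach theorem we may therefore pass to a closed subspace of $Z$ and to an equivalent norm. So we assume that $Z$ has a normalized monotone basis. Its coordinate functionals have norm at most $2$.

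We construct continuous functions $1=\varphi_0\le\varphi_1\le\dots\le u$ and continuous maps $v_n:M\to Z_n$, where $Z_n$ is spanned by an initial segment of the basis, such that
$$\|v_n(p)\|=\psi_n(p):=\varphi_n(p)-2^{-n}.$$
Start with $Z_0=\{0\}$, and suppose that $\varphi_n$ and $v_n$ are given.

*Step 1.* We find a finite open cover $\mathcal U_n$ of $M$ and, for $U\in\mathcal U_n$, functionals $g_U\in Z_n^*$ of norm at most $1$ and continuous functions $r_U\ge0$ on $M$ with
$$g_U(v_n)+r_U\le\psi_n\text{ on }M,\qquad g_U(v_n)+r_U=\psi_n\text{ on }U,\qquad\sum_Ur_U\le2^{-n-3}.\tag{1}$$
For $n=0$ take $\mathcal U_0=\{M\}$ and $g_M=r_M=0$.

For $n>0$ identify $Z_n$ with $\mathbb R^m$ by means of the basis. Consider the open cubes of half-side $\tau$, centred at points $w\in\tau\mathbb Z^m$, which meet $v_n(M)$. Their preimages $U$ form $\mathcal U_n$. For each cube choose $g_U$ with $g_U(w)=\|w\|$. Choose also a continuous $\chi_U:Z_n\to[0,1]$ which equals $1$ on the cube and vanishes outside the doubled open cube, and set
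$$r_U=\chi_U(v_n)\,\bigl(\|v_n\|-g_U(v_n)\bigr).$$
Then $0\le r_U\le4m\tau$, and at most $4^m$ of these functions are nonzero at any point. So (1) holds for small $\tau$. We extend $g_U$ to $Z$ through the basis projection onto $Z_n$.

*Step 2.* Let $Q(\lambda)=\{p:b(\lambda,p)\ge-Ra(\lambda)\}$. There is $\alpha_n>0$ such that
$$a(\lambda)\le\alpha_n\ \Longrightarrow\ Q(\lambda)\subset U\text{ for some }U\in\mathcal U_n.\tag{2}$$
Otherwise a Lebesgue number of $\mathcal U_n$ would give $\lambda_j$ with $a(\lambda_j)\to0$ and $\inf_j\operatorname{diam}Q(\lambda_j)>0$. In the limit we would find $\lambda$ with $a(\lambda)=0$ and two zeros of $b(\lambda,\cdot)$. We take $\alpha_0>\max a$, and $\alpha_n\le\alpha_{n-1}/2$ for $n>0$.

*Step 3.* With $\sup\emptyset=-\infty$, define the continuous function
$$\varphi_{n+1}(p)=\max\Bigl\{\varphi_n(p),\ s_{n+1}(p),\ \sup_{a(\lambda)\ge\alpha_n}\frac{b(\lambda,p)}{a(\lambda)}\Bigr\}\le u(p).\tag{3}$$
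Name the next basis vectors $\xi_U$ $(U\in\mathcal U_n)$, $\zeta_{n+1}$ and $\omega_{n+1}$, and put
$$v_{n+1}=v_n+\sum_Ur_U\,\xi_U+\tfrac12(\psi_{n+1}-\psi_n)\,\zeta_{n+1}+t\,\omega_{n+1}.$$
Since $\psi_{n+1}-\psi_n\ge2^{-n-1}$, the norm of this vector at $t=0$ is less than $\psi_{n+1}$. The norm is convex and coercive in $t$, so exactly one $t=t(p)>0$ makes it equal to $\psi_{n+1}(p)$. Boundedness and uniqueness show that $t(p)$ is continuous. This completes the induction.

By reflexivity the bounded sequence $(v_n(p))$ has a weak cluster point $z(p)$, whose projection onto $Z_n$ is $v_n(p)$. Hence $v_n(p)\to z(p)$ and $\|z(p)\|=u(p)$. The map $z$ is bounded and has continuous coordinates, so it is weakly continuous.

If $a(\lambda)=0$, take $K_\lambda=0$. If $\alpha_{n+1}<a(\lambda)\le\alpha_n$, choose $U$ as in (2) and let
$$K_\lambda=g_U+\xi_U^*+2\zeta_{n+1}^*+2\zeta_{n+2}^*+2^{-n-2},$$
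where stars denote coordinate functionals. The slope of $K_\lambda$ has norm at most $11$, and
$$K_\lambda(z(p))=g_U(v_n(p))+r_U(p)+\varphi_{n+2}(p)-\psi_n(p).$$
By (1) this number lies between $-R$ and $\varphi_{n+2}(p)\le u(p)$, and it equals $\varphi_{n+2}(p)$ on $U$. The required inequality follows from (3) if $p\in U$, and from $p\notin Q(\lambda)$ otherwise. Finally take $F=\max\{\|\cdot\|,\sup_\lambda K_\lambda\}$. □

For a closed admissible set $A$, let $M$ be the set $\min A$ **with the quotient topology** given by $\pi:B\to\min A$. By Lemma 3.1,
$$\pi(\lambda)=\pi(\mu)\iff h\bigl(\tfrac{\lambda+\mu}2\bigr)=\tfrac12\bigl(h(\lambda)+h(\mu)\bigr).$$
This relation is closed, so $M$ is compact and metrizable.

If $\lambda_n\to\lambda$, every cluster point of $(\pi(\lambda_n))$ in $Y$ belongs to $A_\lambda$ and is therefore above $\pi(\lambda)$. So $\mu\circ\pi$ is lsc on $B$ for each $\mu\in B$, which means that $\mu$ is lsc on $M$. Since $\min A$ is bounded, $(\mu,p)\mapsto\mu(p)$ is lsc on $B\times M$.

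**Proposition 3.6** *Let $A$ be closed and admissible. Suppose that*
$$p=\varphi(p)+\sum_{j=1}^ku_j(p)c_j\qquad\forall\,p\in M,\tag{4}$$
*where $c_j\in C$, $\varphi:M\to Y$ is continuous and the $u_j$ are bounded and lsc. Then $A$ is realizable in every reflexive space $X$ which contains a topological direct sum of $k$ closed infinite dimensional subspaces.*

*Proof* The lsc function $\lambda(p)-h(\lambda)\ge0$ vanishes only for $p=\pi(\lambda)$. Its infimal convolution with a metric of $B\times M$, divided by $k+1$, is a continuous function $\rho$ with
$$0\le(k+1)\rho(\lambda,p)\le\lambda(p)-h(\lambda),\qquad\rho(\lambda,p)>0\ \text{ if }p\ne\pi(\lambda).$$
The $k$ functions $\lambda(c_j)u_j(p)-\rho(\lambda,p)$ are lsc. Their sum is at least the continuous function $h(\lambda)-\lambda(\varphi(p))+\rho(\lambda,p)$. By (F4) we can replace them, one at a time, by continuous functions $b_j$ with
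$$b_j\le\lambda(c_j)u_j(p)-\rho,\qquad\sum_jb_j\ge h(\lambda)-\lambda(\varphi(p))+\rho.\tag{5}$$

After splitting off a finite dimensional summand, we may identify a closed subspace of $X$ with $W=Y\oplus Z_1\oplus\dots\oplus Z_k$, where each $Z_j$ is infinite dimensional. By (5), Lemma 3.5 applies in $Z_j$ to $u_j$, $b_j$ and $a(\lambda)=\lambda(c_j)$. It gives $z_j$, $F_j$ and $K_{j,\lambda}$. We regard $F_j$ and $K_{j,\lambda}$ as functions on $W$. Extend $F_j$ to a convex Lipschitz function on $X$, and extend the projection $W\to Y$ to a bounded operator $T:X\to Y$. Put
$$x(p)=(\varphi(p),z_1(p),\dots,z_k(p)),\qquad g=T+\sum_jF_j\,c_j.$$
Then $g$ is Lipschitz and $C$-convex, and $g(x(p))=p$.

Let $E\subset W$ consist of the weak integrals $x_\nu=\int x(p)\,d\nu(p)$, where $\nu$ is a Borel probability on $M$. This set is convex and weakly compact. On $E$ define
$$\delta(x)=\inf_{\lambda\in B}\Bigl[\lambda(Tx)+\sum_j\lambda(c_j)K_{j,\lambda}(x)-h(\lambda)\Bigr]\le d(g(x)).$$
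The expressions in brackets are affine with uniformly bounded slopes. By (5) they are at least $\rho(\lambda,p)$ at $x(p)$. Hence $\delta$ is concave and Lipschitz, and
$$\delta(x_\nu)\ge\min_{\lambda\in B}\int\rho(\lambda,p)\,d\nu(p)\ge0.$$
The minimum is positive unless $\nu$ is a Dirac measure. The midpoint of two distinct points of $E$ is represented by the average of two distinct measures, so $\delta$ is positive there.

Finally $\min A\subset g(E)\subset\{d\ge0\}=A$. Thus $g(E)+C=A$, and Lemma 3.4 applies. □

**Lemma 3.7** *If $C$ is generated by nonzero vectors $c_1,\dots,c_k$, then every closed admissible set has a decomposition* (4).

*Proof* Let $\Gamma t=\sum_jt_jc_j$, so that $\Gamma((0,\infty)^k)=\operatorname{int}C$. Fix $y_0$ with $\min A\subset y_0+\operatorname{int}C$, and fix $\ell\in B_+$. Take continuous functions $s_n$ on $M$ with $s_n(p)<\ell(p)$ and $s_n(p)\to\ell(p)$.

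Starting from $t^0=0$, we choose continuous maps $t^n:M\to\mathbb R^k$ such that $t=t^n(p)$ satisfies
$$t-t^{n-1}(p)\in(0,\infty)^k,\qquad p-y_0-\Gamma t\in\operatorname{int}C,\qquad\ell(y_0+\Gamma t)>s_n(p).\tag{6}$$
For fixed $p$ the solutions of (6) form a convex set. To see that it is nonempty, write $p-y_0-\Gamma t^{n-1}(p)=\Gamma w$ with $w\in(0,\infty)^k$, and take $t=t^{n-1}(p)+\theta w$ with $\theta<1$ close to $1$. For fixed $t$, (6) holds on an open subset of $M$, because $p\mapsto\min_{\lambda\in B}\lambda(p-y_0-\Gamma t)$ is lsc. A partition of unity now gives $t^n$, as in the selection theorems of Michael and Browder.

The functions $u_j=\sup_nt_j^n$ are lsc. They are bounded, since $\sum_jt_j^n(p)\ell(c_j)\le\ell(p-y_0)$. The vector $p-y_0-\sum_ju_j(p)c_j$ lies in $C\cap\ker\ell=\{0\}$, which gives (4) with $\varphi=y_0$. □

For the other cones there is an obstruction. Its proof borrows the use of a minimal element from the familiar proof of the Hahn–Banach theorem by minimal sublinear functionals.

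**Lemma 3.8** *Let $X$ be reflexive, let $S:X\to Y$ be continuous, positively homogeneous and $C$-convex, and let $w_n\rightharpoonup0$. Then only finitely many extreme directions of $C$ are cluster points of $(S(w_n))$.*

*Proof* Suppose that distinct extreme directions $c_i\to c$ are cluster points. Let $G$ be the face of $C$ which contains $c$ in its relative interior. For large $i$, if $c_i\in G$, then $c_i$ is in the relative interior of $G$, which forces $G$ to be the ray of $c_i$. So we may assume that $c_i\notin G$ for all $i$.

Let $\mathcal S$ be the family of all $C$-convex maps $S':X\to Y$ with
$$S'(0)=0,\qquad S(x)-S'(x)\in G\quad\forall\,x\in X.$$
It contains $S$, and its members satisfy $-S(-x)\le S'(x)\le S(x)$. They are therefore bounded on bounded sets, and each $\lambda\circ S'$, $\lambda\in B$, is continuous and weakly lsc. The same bounds show that $\mathcal S$ is compact for pointwise convergence. By Zorn's lemma it has a minimal element $S_0$ for the pointwise order.

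For $0<t<1$ the map $x\mapsto S_0(tx)/t$ belongs to $\mathcal S$ and is below $S_0$, so it equals $S_0$. Thus $S_0$ is positively homogeneous, and hence subadditive.

Fix $i$ and take a subsequence along which $S(w_n)\to c_i$ and $S_0(w_n)\to y$. Weak lower semicontinuity gives $y\in C$, while $c_i-y\in G$. Since $c_i$ is extreme and lies outside $G$, we get $y=c_i$. So every $c_i$, and hence also $c$, is a cluster point of $(S_0(w_n))$. We pass to a subsequence with $S_0(w_n)\to c$.

For a free ultrafilter $\mathcal V$ on $\mathbb N$ put
$$S_1(x)=\lim_{\mathcal V}S_0(x+w_n)-c.$$
This map is $C$-convex and $S_1(0)=0$. Subadditivity and weak lower semicontinuity give $0\le S_0(x)-S_1(x)\le c$, so $S_0(x)-S_1(x)\in G$. Therefore $S_1\in\mathcal S$, and $S_1=S_0$ by minimality.

Let $\ell\in B_+$ and $q=\ell\circ S_0$. By homogeneity we have proved that
$$\lim_{\mathcal V}q(x+tw_n)=q(x)+t\,\ell(c)\qquad\forall\,x\in X,\ t>0.$$
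At a point of Fréchet differentiability of $q$ the left side is $q(x)+o(t)$, because $(w_n)$ is bounded and weakly null. This contradicts $\ell(c)>0$. □

Next we construct admissible sets whose minimal points approach prescribed extreme directions along almost straight segments.

**Lemma 3.9** *Let $\dim Y\ge3$, and let $I=\{1\}$ or $I=\mathbb N$. For $i\in I$ let $c_i$ be an extreme direction and $\mu_i\in B$, with*
$$\mu_i(c_i)=0,\qquad\inf_{j\ne i}\mu_j(c_i)>0,\tag{7}$$
*where the second condition is void if $I=\{1\}$. Let the sequence $i(n)$ take each value in $I$ infinitely often. Then there are a closed admissible set $A$ with $0\in\min A$, points $y_n\in\min A$ and functionals $\lambda_n\in B_+$ such that*
$$h(\lambda_n)=0,\qquad\lambda_n(y_n)\le\kappa(\lambda_n)/n,\qquad y_n-c_{i(n)}\to0.\tag{8}$$
*If $I=\{1\}$, then $A$ has a decomposition* (4) *with $k=1$.*

*Proof* We first choose inductively $v_n\in Y$ and $\lambda_n\in B_+$ with
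$$\|v_n-c_{i(n)}\|<1/n,\qquad\lambda_n(v_n)=0,\qquad\lambda_l(v_n)>0\ \ (l\ne n),\qquad\mu_j(v_n)>0\ \ (j\in I).$$
At step $n$ let $i=i(n)$. By (7) there is an open ball $O$ around $c_i$, of radius less than $1/n$, on which all $\lambda_l$ with $l<n$ and all $\mu_j$ with $j\ne i$ are positive. Since $c_i$ is extreme and $\dim\ker\mu_i\ge2$, there is $v\in(O\cap\ker\mu_i)\setminus C$. Choose $\mu\in B_+$ with $\mu(v)<0$, and put
$$\lambda_n=(1-s)\mu_i+s\mu,\qquad v_n=v-s\mu(v)e.$$
Then $\lambda_n(v_n)=0$ and $\mu_i(v_n)>0$ for $s>0$. For small $s$ we also have $v_n\in O$ and $\lambda_n(v_l)>0$ for $l<n$.

Let $\varepsilon_n=\kappa(\lambda_n)/n$, which tends to $0$. The set $\Delta=\{t\in[0,1]^{\mathbb N}:\sum t_n\le1\}$ is compact in the product topology. Define
$$\Phi(t)=\sum_nt_nv_n+\Bigl(\sum_n\varepsilon_nt_n^2\Bigr)e=\Phi_0(t)+\sum_nt_nc_{i(n)}.$$
The map $\Phi$ is bounded and strictly $C$-convex. The series for $\Phi_0$ converges uniformly, so $\Phi_0$ is continuous and $\lambda(\Phi(t))$ is lsc on $B\times\Delta$. By Lemma 3.2, $A=\Phi(\Delta)+C$ is closed and admissible.

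We have $\lambda_n\ge0$ on $A$ and $\Phi(0)=0$. Hence $h(\lambda_n)=0$ and $0\in\min A$. Choose a minimal point $y_n$ below $v_n+\varepsilon_ne\in A$. Then $0\le\lambda_n(y_n)\le\varepsilon_n$ and
$$\kappa(\lambda_n)\,\|v_n+\varepsilon_ne-y_n\|\le\lambda_n(v_n+\varepsilon_ne-y_n)\le\varepsilon_n,$$
which proves (8).

The unique minimizer $t(\lambda)$ of $\lambda\circ\Phi$ is continuous in $\lambda$, by compactness, joint lower semicontinuity and the continuity of $h$. It depends only on $\pi(\lambda)$, so it defines a continuous map $p\mapsto t(p)$ on $M$. If $I=\{1\}$, then $p=\Phi_0(t(p))+\bigl(\sum_nt_n(p)\bigr)c_1$ is the required decomposition. □

**Theorem 3.10** *The following assertions are equivalent:*

(i) *$C$ is polyhedral;*

(ii) *in every reflexive space containing an unconditional basic sequence, the realizable sets are exactly the closed admissible sets;*

(iii) *every closed admissible set is realizable in some reflexive space.*

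*Proof* Disjoint subsequences of an unconditional basic sequence span a topological direct sum. So (i) implies (ii) by Propositions 3.3 and 3.6 and Lemma 3.7. Clearly (ii) implies (iii). We assume that $C$ is not polyhedral, so that $\dim Y\ge3$, and disprove (iii).

The set $B$ is not a polytope. By Straszewicz's theorem it has distinct exposed points $\mu_i$ converging to some $\mu\in B$, with $\mu_i\ne\mu$. As $\mu_i$ is exposed, some vector of $C$ is annihilated by $\mu_i$ and by no other element of $B$. Writing this vector as a positive combination of extreme directions, we find an extreme direction $c_i$ with $\mu_i(c_i)=0<\mu(c_i)$. After passing to a subsequence, $\mu_j(c_i)\ge\mu(c_i)/2$ for $j>i$.

By Ramsey's theorem we may also assume that the numbers $\mu_j(c_i)$ with $j<i$ are all zero or all positive. In the first case the matrices $(\mu_{j+1}(c_i))_{i,j\le N}$ would be triangular and nonsingular for every $N$, contradicting $\dim Y<\infty$. So (7) holds with $I=\mathbb N$, and in particular the $c_i$ are distinct.

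Let $A$ be given by Lemma 3.9. Suppose that $A=f(E)+C$ for a strictly convex problem in a reflexive space. Take $x_0,x_n\in E$ with $f(x_0)=0$ and $f(x_n)=y_n$.

We claim that $w_n=x_n-x_0\rightharpoonup0$. Every subsequence has a further one along which $x_n\rightharpoonup x\in E$, $y_n\to y$ and $\lambda_n\to\lambda$. By (8), $h(\lambda)=\lambda(y)=0$. Hence $\lambda(f(x))\le0$, so both $x$ and $x_0$ minimize $\lambda\circ f$ on $E$. Thus $x=x_0$, which proves the claim.

The directional derivative $S(w)=\lim_{t\downarrow0}f(x_0+tw)/t$ exists and is continuous, because this is true of each $\lambda\circ f$ and $B$ spans $Y^*$. It is positively homogeneous and $C$-convex. Convexity gives $S(w_n)\le y_n$, and $h(\lambda_n)=0$ gives $\lambda_n(S(w_n))\ge0$. Therefore
$$\kappa(\lambda_n)\,\|y_n-S(w_n)\|\le\lambda_n(y_n)\le\kappa(\lambda_n)/n.$$
So every $c_i$ is a cluster point of $(S(w_n))$, contrary to Lemma 3.8. □

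A single direction suffices to destroy closedness. For this no further assumption on the cone or on the reflexive space is needed.

**Theorem 3.11** *Let $X$ be reflexive. Then $\min f(E)$ is closed for every strictly convex problem in $X$ if and only if $\dim X<\infty$ or $\dim Y\le2$. In all other cases there is a strictly convex problem with the domination property whose minimal values accumulate at a point outside $f(E)$.*

*Proof* The case $\dim X<\infty$ is in Proposition 3.3, and the case $\dim Y=1$ is trivial.

If $\dim Y=2$, we may take $C=\mathbb R^2_+$. Let $\pi(\lambda_n)\to y$ and $\lambda_n\to\lambda$. Since the upper image $A$ is closed, $y\in A_\lambda$. Suppose that $y\neq\pi(\lambda)$. Up to exchanging coordinates, $y-\pi(\lambda)=(s,0)$ with $s>0$, and $\lambda$ is a multiple of the second coordinate. For large $n$ the point $\pi(\lambda_n)$ is then above $\pi(\lambda)$ and different from it, which is impossible.

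Now let $\dim X=\infty$ and $\dim Y\ge3$. Apply Lemma 3.9 with $I=\{1\}$, any extreme direction $c_1$ and any $\mu_1\in B$ vanishing at it. By Proposition 3.6 with $k=1$, the resulting set $A$ is realizable in $X$. The domination property follows from Lemma 3.1. The minimal values $y_n$ converge to $c_1\in\operatorname{bd}A$, which is not minimal because $0\in A$. By Lemma 3.2, $c_1\notin f(E)$. □

For finite dimensional and for nonreflexive domains the answer does not depend on the cone.

**Theorem 3.12**

(a) *If $\dim Y\le\dim X<\infty$, a set $A$ is realizable in $X$ iff it is admissible and both $A$ and $\min A$ are closed.*

(b) *If $X$ is separable and nonreflexive, a set $A$ is realizable in $X$ iff it is admissible and $\min A$ is Borel.*

*Proof* Necessity is Proposition 3.3. For sufficiency we write $X=Y\oplus X_0$, let $g$ be the projection onto $Y$, and apply Lemma 3.4 with $\delta=d\circ g$. It remains to choose $E$.

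(a) Take the compact set $E=\operatorname{conv}\min A$. By Lemma 3.1, $E+C=A$ and $E\cap A_\lambda=\{\pi(\lambda)\}$ for every $\lambda$. So $\delta$ cannot vanish at the midpoint of two distinct points of $E$.

(b) Let $D_0$ be a countable dense subset of $D$, and let
$$Q=\min A\cup\{y+e/n:y\in D_0,\ n\ge1\}.$$
This is a bounded Borel set, and $Q+C=A$ by Lemma 3.1. It meets each $A_\lambda$ in at most one point. By (F3) there is a continuous bijection $q:\Omega\to Q$, with $\Omega\subset\mathbb N^{\mathbb N}$ closed.

For a nonempty finite sequence $\sigma$ of natural numbers, let $N_\sigma\subset\mathbb N^{\mathbb N}$ be the corresponding cylinder. By (F2), $X_0$ contains a bounded basic sequence, which we index as $(\xi_\sigma)$, on which a functional $\xi^*$ is identically $1$. Let $E$ be the bounded convex set of all
$$x_\nu=\Bigl(\int q\,d\nu,\ \sum_\sigma2^{-|\sigma|}\nu(N_\sigma)\,\xi_\sigma\Bigr),$$
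where $\nu$ is a Borel probability on $\Omega$. The coefficients in the second component add up to $1$.

To see that $E$ is closed, let $x_{\nu_j}\to(y,\sum t_\sigma\xi_\sigma)$. The coefficients converge pointwise, and applying $\xi^*$ gives $\sum t_\sigma=1$. Being nonnegative, they converge in $\ell^1$. Hence the numbers $m_\sigma=2^{|\sigma|}t_\sigma$ satisfy
$$\sum_{|\sigma|=1}m_\sigma=1,\qquad m_\sigma=\sum_km_{\sigma k}.$$
They define a probability $\nu$ with $\nu(N_\sigma)=m_\sigma$. It is carried by $\Omega$, since cylinders disjoint from $\Omega$ have measure zero. Every open set is a countable disjoint union of cylinders, so Fatou's lemma and the portmanteau theorem show that $\nu_j\to\nu$ weakly. Thus $y=\int q\,d\nu$, and the limit is $x_\nu$.

Finally,
$$\delta(x_\nu)=\min_{\lambda\in B}\int\bigl(\lambda\circ q-h(\lambda)\bigr)\,d\nu\ge0,$$
and this is positive unless $\nu$ is a Dirac measure. This gives the hypothesis on midpoints. It also gives $Q\subset g(E)\subset Q\cup\operatorname{int}A$, whence $g(E)+C=A$. □

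**Example 3.13** The failure of closedness can be seen with quadratic functions, through the usual behaviour of ill-posed least squares problems. Let $E$ be the unit ball of $\ell^2$, let $C=\mathbb R^3_+$, and let
$$f(x)=\Bigl(\sum_kx_k^2,\ \sum_k\frac{x_k^2}{k^2},\ \sum_k\frac{(x_k-1)^2}{k^2}\Bigr).$$
For $0<t<1$, the function $(1-t)f_2+tf_3$ equals $\sum_k(x_k-t)^2/k^2$ up to a constant. It has no critical point in $\ell^2$, so its unique minimizer $x^t$ on $E$ has norm $1$. Comparison with $x=0$ gives $f_2(x^t)\to0$ as $t\to0$. So the minimal values $f(x^t)$ converge to $(1,0,\sum_kk^{-2})$. This is not a value, since $f_2$ vanishes only at $0$.

**Example 3.14** The unattained limits can have positive area. Let $C=\mathbb R^3_+$, $e=(1,1,1)$, and let $u:[0,1]\to[0,1]$ be lsc. For probabilities $\nu$ on $[0,1]$ put
$$\Phi(\nu)=\int\bigl(u(s),s^2,(1-s)^2\bigr)\,d\nu-H\Bigl(\operatorname{Var}\nu,\ 2-\sum_{k\ge1}2^{-k}\bigl(\textstyle\int s^kd\nu\bigr)^2\Bigr)e.$$
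As in Lemma 3.4, $\Phi$ is strictly $C$-convex. By Lemma 3.2 and Theorem 3.10 its upper image is realizable in $\ell^2$. For $r\in[0,1]$ and $\lambda=(0,1-r,r)$ we have
$$\lambda(\Phi(\nu))\ge r(1-r)+\int(s-r)^2d\nu-\operatorname{Var}\nu\ge r(1-r),$$
with equality for the Dirac measure at $r$. So all the points $(u(r),r^2,(1-r)^2)$ are minimal values.

Now let $\Theta\subset[0,1]$ be a Cantor set of positive measure containing $0$ and $1$. Let $u$ vanish on $\Theta$ and be a tent of height $1$ on each complementary interval. Every point $(w,r^2,(1-r)^2)$ with $0<w\le1$ and $r\in\Theta$ is a limit of minimal values and is not minimal. By Lemma 3.2 none of these points is a value.

**Example 3.15** Let $C=\mathbb R^2_+$ and $J=\{(r^2,(1-r)^2):0\le r\le1\}$. For any Borel set $P\subset J$, the set $A=\operatorname{int}(J+C)\cup(P+C)$ is admissible and $\min A=P$. So in every separable nonreflexive space, $P$ is the set of minimal values of a strictly convex problem with two criteria. If $P$ is dense in $J$, then $A=P+C$ and the domination property holds.

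**Remark 3.16** By Remark 2.3, Theorem 3.11 contradicts Theorems 3.21 and 3.22 of [13]. The same happens for every infinite dimensional normed value space with a closed convex pointed solid cone. It suffices to apply Theorem 3.11 in a three dimensional subspace $Y_0$ containing $e$, ordered by $C\cap Y_0$. Indeed, the interior of $C\cap Y_0$ in $Y_0$ lies in $\operatorname{int}C$, and every $\varepsilon\in\operatorname{int}C$ is above a positive multiple of $e$. Thus, once $\dim Y\ge3$, no choice of such a cone and of an infinite dimensional reflexive domain restores those statements.

**Remark 3.17** For nonpolyhedral cones we have not described which closed admissible sets are realizable in a given reflexive space. We also do not know whether the unconditional basic sequence can be omitted in Theorem 3.10 (ii).
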